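# Shannon and Rényi Capacities in Ratio Limit Theorems under Martingale Type 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the empirical process indexed by the squares of a class of functions of martingale type 2. The bound has the form known for VC classes, but Alexander's capacity, which corresponds to a Rényi capacity of infinite order, is replaced by the capacity of any order larger than one. For the limiting Gaussian process, Shannon capacity suffices. Ratio limit theorems for these classes follow. As a statistical application we bound the error of the sample covariance in 2-smooth Banach spaces. In $\mathbb R^d$, $n\ge d$, this gives the rate $\sqrt{d/n}$ for isotropic vectors of norm $O(\sqrt d)$ whose marginals have bounded moments of some order $p>2$.

*Key words and phrases.* Empirical processes, ratio limit theorems, capacity, martingale type, sample covariance.

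## 1. Introduction

Let $X_1,X_2,\dots$ be independent variables with law $P$ on a measurable space $S$, and let $P_n$ be the empirical measure of the first $n$. We consider classes of nonnegative functions, written as $\mathcal F=\{h^2:h\in\mathcal H\}$, and the suprema
$$\sup_{Pf>r_n^2}\Big|\frac{P_nf}{Pf}-1\Big|\qquad\text{and}\qquad \sup_{Pf>r_n^2}\frac{\sqrt n\,|P_nf-Pf|}{\sqrt{Pf}} .$$
Giné, Koltchinskii and Wellner [8] showed that both are governed by expected suprema over parts of the classes $\mathcal F(r)=\{f\in\mathcal F:Pf\le r^2\}$. For a VC class with values in $[0,1]$ and entropy exponent $v$, and for $nr^2$ large, their estimate of $\mathbb E\|P_n-P\|_{\mathcal F(r)}$ is of the order
$$r\sqrt{\frac{v\log(eg(r))}{n}}+\frac{v\log(eg(r))}{n},\qquad g(r)^2=1\vee\frac{P(\sup_{f\in\mathcal F(r)}f)}{r^2}.\tag{1.1}$$
For indicators, $g^2$ is the capacity function of Alexander [3]; see also [7]. An aim of [8] was to reach classes much larger than VC. However, for entropy of order $\tau^{-a}$, $a<2$, the cutoff found there is $r_n^2\approx n^{-2/(2+a)}$, and the capacity plays no part in it.

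We prove an inequality of the form (1.1) for many infinite dimensional classes, with a capacity that can be far smaller than $g$. Let $M=M(\mathcal H)$ be the least constant such that
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_s\zeta_sh(z_s)\Big|\le M\Big(\sum_s\mathbb E\zeta_s^2\Big)^{1/2}\tag{1.2}$$
for all finite real martingale difference sequences $(\zeta_s)$ and all predictable, finitely valued sequences $(z_s)$ in $S$. We say that $\mathcal H$ has *martingale type 2* if $M<\infty$. Examples are balls of reproducing kernel Hilbert spaces with bounded kernel, and bounded classes with a finite sup-norm entropy integral.

If $Pf=r^2$ throughout the class, the functions $f/r^2$ are probability densities, and $2\log g(r)$ is their Rényi capacity of order $\infty$ (see [6]). Theorem 1 states that, when $M<\infty$, (1.1) holds with $v=M^2$ and with the capacity of *any* order $1+\alpha>1$, up to a constant depending on $\alpha$. Theorem 2 states that order one, the Shannon capacity, suffices for the Gaussian limit, and that for classes of sets it also gives a lower bound. Order one does not suffice in Theorem 1. Nor can martingale type be replaced there by the VC property, which neither implies it nor follows from it.

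The capacity of order $1+\alpha$ is at most Alexander's, and it is bounded when the $L_{2+2\alpha}$ and $L_2$ norms are equivalent on $\mathcal H$. Theorem 1 therefore joins two lines of work on quadratic empirical processes.

- The first assumes only boundedness and pays a logarithm. It includes Rudelson's inequality [16], its version with effective rank [13], its extensions to uniformly convex spaces [9], and the bound of [17] for general classes, which has a factor $\log^3n$ in the cutoff.
- The second removes the logarithm in Hilbert space under moment assumptions [2, 24, 19, 23, 1]. For isotropic vectors of norm $O(\sqrt d)$ with bounded marginal moments of order $p$, Tikhomirov [23] obtained the error $\sqrt{d/n}$ for the sample covariance when $p>4$, and $(d/n)^{1-2/p}\log^4(n/d)$ when $2<p\le4$.

Under the latter assumptions we obtain $\sqrt{d/n}$ for every $p>2$. We also obtain a bound without logarithms for unbounded vectors with exactly four moments. Both results are special cases of inequalities in 2-smooth Banach spaces.

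The proofs describe $h$ by the corrections that a prediction rule needs in order to approximate it. Zhang [25] used this device to bound covering numbers, and Burstein, Iosevich and Krause [5] recently used a multiscale entropic version for restricted isometries. Treating each coordinate at its own scale follows Haviv and Regev [10], and chaining with mutual information appears in [4, 12]. We add two ingredients. The tolerance at each point is matched to the cost of naming that point, which is how the capacities arise. A transportation argument then turns the linear part of each increment into a martingale.

Classes are assumed countable. The letters $C,c$ denote universal constants that may change from line to line, and subscripts indicate dependence on parameters. We always assume $0<M<\infty$, and we read $\log\log x$ as $\log\log(x\vee e^e)$.

## 2. Capacities and the main inequalities

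Let $Q$ be a finite measure on $S$, let $\sigma>0$ satisfy $\sup_{f\in\mathcal F}Qf\le\sigma^2$, and let $0<\alpha\le1$. Define
$$g_\alpha(\mathcal F,Q,\sigma):=1\vee\inf\Big\{\frac{(QF^2)^{1/2}}{\sigma}:\ Q\big(f^{1+\alpha}F^{-2\alpha}\big)\le\sigma^2\ \text{ for all }f\in\mathcal F\Big\}$$
and
$$\mathcal E(\mathcal F,Q):=\inf_F\ \sup_{f\in\mathcal F}\ Q\big[f\log(e+f/F^2)+F^2\big].$$
Both infima are over measurable $F:S\to(0,\infty)$.

**Theorem 1.** *Let $\mathcal F=\{h^2:h\in\mathcal H\}$ with $M=M(\mathcal H)<\infty$. Let $w:S\to[0,1]$ be measurable, put $dQ=w^2dP$, and suppose that $\sup_fQf\le\sigma^2$. For $0<\alpha\le1$ set $\ell=\log(e\,g_\alpha(\mathcal F,Q,\sigma))$. Then, for all $n$,*
$$\mathbb E\sup_{f\in\mathcal F}|(P_n-P)(wf)|\le\frac C{\alpha^2}\Big(\sigma M\sqrt{\frac\ell n}+\frac{M^2\ell}n\Big).$$

The main case is $w=1$, $Q=P$. The weight is used only for unbounded vectors in Section 7. Next, let $W_Q$ be the isonormal Gaussian process on $L_2(Q)$.

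**Theorem 2.** *If $\mathcal F=\{h^2:h\in\mathcal H\}$, then, for every finite measure $Q$,*
$$\mathbb E\|W_Q\|_{\mathcal F}\le C\,M(\mathcal H)\sqrt{\mathcal E(\mathcal F,Q)}.$$
*If $\mathcal F$ is any class of indicators, then $\mathbb E\|W_Q\|_{\mathcal F}\ge c\sqrt{\mathcal E(\mathcal F,Q)}$.*

**Remarks.** 1. Suppose $Qf=\sigma^2$ for all $f$. Let
$$\mathcal C_\beta=\inf_q\sup_fD_\beta(f/\sigma^2\,\|\,q)$$
be the capacity of order $\beta$. Here $q$ ranges over probability densities, $D_\beta$ is the Rényi divergence and $D_1$ is relative entropy. The substitution $q=F^2/QF^2$ gives
$$2\log g_\alpha=\mathcal C_{1+\alpha},\qquad \sigma^2(1+\mathcal C_1)\le\mathcal E\le\sigma^2(4+\mathcal C_1).$$

2. Taking for $F^2$ an envelope of $\mathcal F$, or a constant, we get
$$g_\alpha(\mathcal F,P,\sigma)\le1\vee\min\Big\{\frac{(P\sup_ff)^{1/2}}{\sigma},\ \Big(\frac{\sup_h\|h\|_{L_{2+2\alpha}(P)}}{\sigma}\Big)^{1+1/\alpha}\Big\}.\tag{2.1}$$

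3. Always $|h|\le M$, and $M$ does not increase on passing to subsets of the absolutely convex hull. A Banach space is *2-smooth with constant $D\ge 1$* if
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2 .$$
By Jensen's inequality, $\mathbb E\|x+Y\|^2\le\|x\|^2+2D^2\mathbb E\|Y\|^2$ for centered $Y$. Hence the dual unit ball, acting on vectors of norm at most $R$, has $M\le\sqrt2DR$.

Since $D=\sqrt{q-1}$ for $L_q$, $q\ge2$, any $N$ functions bounded by $B$ have $M\le CB\sqrt{\log(eN)}$. Chaining then gives
$$M(\mathcal H)\le C\sup_h\|h\|_\infty+C\int_0^\infty\sqrt{\log N(\mathcal H,\|\cdot\|_\infty,\tau)}\,d\tau .$$

4. Let $x_i$ be finitely many unit vectors in $\mathbb R^d$ with $\sum\mu_i\,x_i\otimes x_i=I$, $\mu_i>0$, and let $G_i$ be independent standard Gaussians. Theorem 2 gives
$$\mathbb E\Big\|\sum_i G_i\sqrt{\mu_i}\,x_i\otimes x_i\Big\|\le C\sqrt{1+\mathcal C_1},$$
where $\mathcal C_1$ is the capacity of the channel $\theta\mapsto(\mu_i\langle x_i,\theta\rangle^2)_i$ on the unit sphere. The noncommutative Khintchine inequality has $\log d$ in place of $\mathcal C_1$, and always $\mathcal C_1\le\log d$.

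## 3. Gaussian averages

In the lemmas and the corollary of Sections 3 and 4 the class $\mathcal H$ is finite. We fix the integer $j_0$ with $M\le2^{-j_0}<2M$.

The first lemma supplies the prediction rule. Its potential is the one behind Pisier's renorming theorem [15]; see [18] for the connection with online learning.

**Lemma 1.** *To each finitely supported signed measure $y$ on $S$ one can assign a function $u_y\in\operatorname{conv}\mathcal H$ and numbers $\Phi_h(y)\ge0$, $h\in\mathcal H$, with $\Phi_h(0)\le M^2/4$, so that the following holds. If $\gamma>0$, $\epsilon=\pm1$ and $\epsilon(h(x)-u_y(x))\ge\gamma$, then*
$$\Phi_h\big(y+\tfrac14\epsilon\gamma\,\delta_x\big)\le\Phi_h(y)-\gamma^2/8 .$$

We call this change of $y$ a *correction of size $\gamma$* at $x$. For fixed $h$, the squared sizes of successive corrections starting from $y=0$ add up to at most $2M^2$.

*Proof.* For $v\in\mathbb R^{\mathcal H}$ let
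$$U(v)=\sup\mathbb E\Big[\max_h\Big(v_h+\sum_s\zeta_sh(z_s)\Big)-\sum_s\zeta_s^2\Big],$$
the supremum being over the sequences in (1.2). Then $\max_hv_h\le U(v)\le\max_hv_h+M^2/4$. The function $U$ is convex, nondecreasing in each coordinate, and commutes with the addition of constants. Its subgradients are therefore probability vectors. Let $\pi(v)$ be the one of least Euclidean norm, which is a Borel function of $v$.

Put $\mathbf x=(h(x))_{h}$. Starting a martingale with a fair step $\pm a$ at $x$ shows that
$$U(v+a\mathbf x)+U(v-a\mathbf x)\le2U(v)+2a^2 .$$
Since $U(v-a\mathbf x)\ge U(v)-a\langle\pi(v),\mathbf x\rangle$, we obtain
$$U(v+a\mathbf x)\le U(v)+a\langle\pi(v),\mathbf x\rangle+2a^2.$$
Take $v_h=\int h\,dy$, $u_y=\sum_h\pi_h(v)h$, $\Phi_h(y)=U(v)-v_h$ and $a=\epsilon\gamma/4$. □

Fix $x_1,\dots,x_n\in S$, and let $G=(G_1,\dots,G_n)$ be a standard Gaussian vector. We write $I(\cdot\,;\cdot)$ for mutual information.

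**Lemma 2.** *Let $\hat h\in\mathcal H$ be random. Let $T_1,\dots,T_J$ be finitely valued random variables, each determining the preceding ones. All of these may depend on $G$. Let $B_1,\dots,B_J$ be disjoint random subsets of $\{1,\dots,n\}$, and suppose that $T_j$ determines $B_j$ and numbers $a_i,b_i$, $i\in B_j$. Put $Y_i=a_i\hat h(x_i)+b_i$. Then*
$$\mathbb E\sum_j\sum_{i\in B_j}G_iY_i\le M\Big(\mathbb E\sum_j\sum_{i\in B_j}a_i^2\Big)^{1/2}+\sum_j\Big(2I(G;T_j)\,\mathbb E\sum_{i\in B_j}Y_i^2\Big)^{1/2}.$$

*Proof.* Order the pairs $(j,i)$ lexicographically. Let $\mathcal G_{ji}$ be generated by $T_j$ and by the variables $G_{i'}1\{i'\in B_{j'}\}$ with $(j',i')<(j,i)$. These σ-fields increase.

On $\{i\in B_j\}$ the conditional law of $G_i$ given $\mathcal G_{ji}$ has a density, because $T_j$ is finitely valued. Let $G_i'$ be the image of $G_i$ under the increasing map that carries this law to $N(0,1)$. Talagrand's transportation inequality [20] says that $\mathbb E[(G_i-G_i')^2\mid\mathcal G_{ji}]$ is at most twice the relative entropy of this law with respect to $N(0,1)$. The chain rule for relative entropy, applied conditionally on $T_j$, gives
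$$\mathbb E\sum_{i\in B_j}(G_i-G_i')^2\le2I(G;T_j).$$
By Cauchy–Schwarz, replacing each $G_i$ by $G_i'$ costs at most the second term of the bound.

The variables $G_i'1\{i\in B_j\}$ are martingale differences with conditional variances $1\{i\in B_j\}$, and the coefficients are predictable. So the terms $G_i'b_i$ have mean zero, and (1.2) bounds the expected sum of the terms $G_i'a_i\hat h(x_i)$. □

Call $\phi:\mathbb R\to[0,\infty)$ *regular* if $\phi(0)=0$ and $\phi'$ is 2-Lipschitz. Then
$$|\phi(t)-\phi(u)-\phi'(u)(t-u)|\le(t-u)^2.\tag{3.1}$$
The choice $t=u-\phi'(u)/2$ gives $|\phi'|\le2\sqrt\phi$. It follows from (3.1) that $\sqrt\phi$ is 1-Lipschitz, and in particular $\phi(t)\le t^2$.

**Lemma 3.** *Let $\phi_i$ be regular, $w_i\ge0$ and $F_i>0$. Put $f_h(i)=\phi_i(h(x_i))$ and*
$$E=\max_h\sum_iw_i^2\big[f_h(i)\log(e+f_h(i)/F_i^2)+F_i^2\big].$$
*Then $\mathbb E\max_h|\sum_iG_iw_if_h(i)|\le CM\sqrt E$.*

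*Proof.* For a single $h$ the sum has variance at most $M^2E$. By symmetry it therefore suffices to bound the maximum without absolute values. Let $\hat h$ attain it, and write $t_i=\hat h(x_i)$, $f_i=\phi_i(t_i)$ and $\mu_i=w_i^2$. We may assume that $\mu_i>0$ and, after rounding, that $F_i=2^{-l_i}$ with $l_i\in\mathbb Z$.

For $j\ge j_0$ put
$$k_{ij}=l_i-j,\qquad\kappa_{ij}=1+(k_{ij})_+,\qquad\theta_{ij}=2^{-j}\sqrt{\kappa_{ij}},\qquad v_{ij}=4^j\theta_{ij}^4=4^{-j}\kappa_{ij}^2,$$
$$\nu_{ij}=\mu_iF_i^2\,2^{-|k_{ij}|},\qquad N_j=\sum_i\nu_{ij}.$$
Thus $2^{-j}=2^{k_{ij}}F_i$, and
$$\theta_{i,j-1}\le3\theta_{ij},\qquad v_{i,j+1}\le v_{ij}/4,\qquad\sum_jN_j\le3E.\tag{3.2}$$

*Step 1: describing $\hat h$.* Start from $y=0$ and go through stages $j=j_0,j_0+1,\dots$, each beginning with the $y$ left by the one before. During stage $j$, let $\eta_i=t_i-u_y(x_i)$ be the current errors and put
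$$p_i=\mu_iv_{ij}(\eta_i/\theta_{ij})^8\,1\{|\eta_i|>\theta_{ij}\}.$$
If $\sum_ip_i\le N_j$, write "stop" and end the stage. Otherwise draw $i$ with probability proportional to $p_i$, using fresh randomness. Let $\epsilon$ be the sign of $\eta_i$, and let $s\ge0$ be the integer with $2^s\theta_{ij}<|\eta_i|\le2^{s+1}\theta_{ij}$. Write $(i,s,\epsilon)$, make a correction of size $2^s\theta_{ij}$ at $x_i$, and repeat.

By Lemma 1 each stage has bounded length. Let $T_j$ be the text written up to the end of stage $j$, and let $\Delta_j$ be the sum of the squared sizes of the corrections in that stage. Then $\sum_j\Delta_j\le2M^2$.

Compare the law of $T_j$ given $\hat h$ with a fixed reference law. Under the reference law, each symbol of stage $j$ is "stop" with probability $1/2$ and is $(i,s,\epsilon)$ with probability $2^{-s-3}\nu_{ij}/N_j$. A stop contributes $\log2$ to the logarithm of the likelihood ratio. With $k=k_{ij}$ and $\kappa=\kappa_{ij}$, a correction contributes at most
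$$\log\frac{2^{s+3}p_i}{\nu_{ij}}\le\log\big(2^{9s+11}\,4^k2^{|k|}\kappa^2\big)\le C4^s\kappa=C4^j(2^s\theta_{ij})^2 .$$
Here we used $4^k2^{|k|}\le1$ for $k\le0$. Consequently
$$I(G;T_j)\le I(\hat h;T_j)\le\sum_{j'=j_0}^j\big(\log2+C4^{j'}\mathbb E\Delta_{j'}\big),$$
and therefore
$$\sum_{j\ge j_0}4^{-j}I(G;T_j)\le CM^2.\tag{3.3}$$

Let $u_{ij}$ be the value of $u_y(x_i)$ at the end of stage $j$. It is determined by $T_j$. Put $\eta_{ij}=t_i-u_{ij}$ and $\rho_{ij}=(\eta_{ij}/\theta_{ij})^4\,1\{|\eta_{ij}|>\theta_{ij}\}$. The stopping rule and (3.2) give
$$\sum_{i,j}\mu_iv_{ij}\rho_{ij}^2\le3E.\tag{3.4}$$
In particular $\eta_{ij}\to0$ as $j\to\infty$.

*Step 2: affine increments.* Let $\tau_i$ be the first $j$ with $\sqrt{\phi_i(u_{ij})}>2\theta_{ij}$. Since $|u_{ij}|\le M$, we have $\tau_i>j_0$. If $\tau_i=\infty$ then $f_i=0$, and such indices are omitted from the sums below. Define
$$\Lambda_{ij}=\big[\phi_i(u_{ij})+\phi_i'(u_{ij})(t_i-u_{ij})\big]1\{j\ge\tau_i\}.$$
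Then $\Lambda_{ij}\to f_i$ boundedly. Moreover $\Lambda_{ij}-\Lambda_{i,j-1}=a_{ij}t_i+b_{ij}$, with coefficients determined by $T_j$.

Let $r_{ij}=\theta_{ij}\vee|\eta_{ij}|\vee|\eta_{i,j-1}|$. We claim that for $j\ge\tau_i$
$$|a_{ij}|\le16r_{ij},\qquad|a_{ij}t_i+b_{ij}|\le50r_{ij}^2.\tag{3.5}$$
For $j>\tau_i$ this follows from the Lipschitz property of $\phi_i'$ and from (3.1). For $j=\tau_i$ we have $\sqrt{f_i}\le2\theta_{i,j-1}+|\eta_{i,j-1}|\le7r_{ij}$. Hence $|\phi_i'(u_{ij})|\le2(\sqrt{f_i}+|\eta_{ij}|)\le16r_{ij}$ and $|\Lambda_{ij}|\le f_i+\eta_{ij}^2\le50r_{ij}^2$.

*Step 3: the size of the increments.* First,
$$\sum_i\mu_iv_{i\tau_i}\le CE.\tag{3.6}$$
Indeed, the indices with $|\eta_{i\tau_i}|>\theta_{i\tau_i}$ contribute at most $3E$, by (3.4). For the others, $\sqrt{f_i}>\theta_{i\tau_i}\ge2^{k_{i\tau_i}}F_i$, so that
$$v_{i\tau_i}=\theta_{i\tau_i}^2\kappa_{i\tau_i}\le Cf_i\log(e+f_i/F_i^2).$$

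For $m\ge0$ let $B_{jm}=\{i:\tau_i=j-m\}$ and $V_m=\sum_j\sum_{i\in B_{jm}}\mu_i4^jr_{ij}^4$. By (3.2) and (3.6),
$$4^jr_{ij}^4\le81\,v_{ij}(1+\rho_{ij}+\rho_{i,j-1}),\qquad\sum_j\sum_{i\in B_{jm}}\mu_iv_{ij}\le C4^{-m}E.$$
Cauchy–Schwarz, (3.4) and the inequality $v_{ij}\le v_{i,j-1}$ now yield
$$V_m\le C2^{-m}E.$$

*Step 4: summation.* For fixed $m$ the sets $B_{jm}$, $j\le J$, are disjoint, and $T_j$ determines $B_{jm}$. Apply Lemma 2 to them, using (3.5) and $r_{ij}^2\le4^jr_{ij}^4$. With Cauchy–Schwarz in $j$ this gives
$$\mathbb E\sum_{j\le J}\sum_{i\in B_{jm}}G_iw_i(\Lambda_{ij}-\Lambda_{i,j-1})\le C\Big[M+\Big(\sum_j4^{-j}I(G;T_j)\Big)^{1/2}\Big](\mathbb EV_m)^{1/2}.$$
By (3.3) the right side is at most $CM2^{-m/2}\sqrt E$. Sum over $m$ and let $J\to\infty$. □

**Corollary 1.** *Let $f_h(x)=\phi(x,h(x))$, where $\phi$ is measurable and each $\phi(x,\cdot)$ is regular. Suppose that $f_h\le H^2$ for a positive function $H$, that $0\le w\le\bar w$, and that*
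$$P(w^2f_h)\le\sigma^2\ \text{ for all }h,\qquad P(w^2H^2)\le K^2\sigma^2,\qquad K\ge1 .$$
*Then, with $L=\log(eK)$,*
$$n\,\mathbb E\max_h|(P_n-P)(wf_h)|\le C\big(M\sigma\sqrt{nL}+\bar wM^2L\big).$$

*Proof.* Let $\Gamma=\mathbb E\max_h|\sum_iG_i(wf_h)(X_i)|$, with $G$ independent of the sample. By symmetrization and the contraction principle [11, Chapters 4 and 6], the left side is at most $C\Gamma$, and
$$\mathbb E\max_h\sum_i(w^2f_h)(X_i)\le n\sigma^2+C\bar w\Gamma .$$
Apply Lemma 3 conditionally on the sample, with $F_i=H(X_i)/K$. This gives $\Gamma^2\le CM^2L(n\sigma^2+\bar w\Gamma)$, and it remains to solve for $\Gamma$. □

*Proof of Theorem 2.* By homogeneity we may take $Q=P$. For the upper bound we may also take $\mathcal H$ finite. Apply Lemma 3 with $\phi_i(t)=t^2$, $x_i=X_i$, $w_i=n^{-1/2}$ and $F_i=F(X_i)$. As $n\to\infty$, the law of large numbers applies both to the covariances and to $E$, and the bound follows.

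Now let $\mathcal F$ consist of the indicators of a class $\mathcal C$. We may assume that $\Gamma=\mathbb E\|W_P\|_{\mathcal F}$ is positive and finite. Then $\sigma^2:=\sup_{A\in\mathcal C}P(A)\le C\Gamma^2$. The majorizing measure theorem [22] provides subclasses $\mathcal C_k$, $k\ge0$, of at most $2^{2^k}$ sets, such that every $A\in\mathcal C$ has approximants $A_k\in\mathcal C_k$ with
$$\sum_k2^{k/2}P(A\triangle A_k)^{1/2}\le C\Gamma .$$
Put $F^2=\sigma^2+\sum_k2^{-k-2^k}\sum_{B\in\mathcal C_k}1_B$. Then $PF^2\le3\sigma^2$, and $\log(e+F^{-2})\le C2^k$ on $A_k$. Classifying the points of $A$ by the first $A_k$ that contains them, we get
$$\int_A\log(e+F^{-2})\,dP\le C\sigma^2+C\sum_k2^kP(A\setminus A_k)\le C\Gamma^2.\qquad\square$$

## 4. Large values and the proof of Theorem 1

The function $F$ in the definition of $g_\alpha$ need not be an envelope. We can apply Corollary 1 to each layer $|h|\approx2^kF$, but the second terms of the resulting bounds are not summable. The next lemma handles all the high layers with a single sequence of corrections.

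**Lemma 4.** *Let $0<\alpha\le1$ and $K\ge1$. Let $F=2^{-l}$, where $l:S\to\mathbb Z$ is measurable and bounded above. Let $m:S\to\mathbb N\cup\{\infty\}$ be measurable with $m\ge4/\alpha$. Put*
$$\Theta=n\max_hP\Big[2^{-\alpha m}\big(h^2|h/F|^{2\alpha}+F^2/K^2\big)\Big].$$
*Then*
$$\mathbb E\max_h\sum_{i\le n}\big(h^21\{|h|>4^mF\}\big)(X_i)\le\frac C\alpha\big(M^2\log(eK)+\Theta\big).$$

*Proof.* For $j\ge j_0$ let $k_j(x)=l(x)-j$. Where $k_j\ge m$, put $\theta_j=2^{-j}\sqrt{k_j}$. Choose a constant $V\ge1$ larger than $\sup_x2^{\alpha k_{j_0}(x)}$.

Let $N$ be Poisson with mean $nV$. Independently of $N$, let $(x_i,v_i)$ be independent pairs with law $P\times\mathrm{Unif}(0,V]$. Call $i\le N$ *real* if $v_i\le1$, and a *ghost* otherwise. The real points form a Poisson sample of intensity $nP$, independent of the ghosts. This sample has at least $n$ points with probability at least $1/2$, so it suffices to prove the bound for it. Let $\hat h$ attain the maximum for the real points.

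Call $i$ *active at stage $j$* if $k_j(x_i)\ge m(x_i)$ and $v_i\le2^{\alpha k_j(x_i)}$. The sets $Z_j$ of active indices decrease with $j$ and are empty for $j>\sup l$.

Start from $y=0$ and go through the stages $j\ge j_0$ in order. In stage $j$, as long as some $i\in Z_j$ has $|\hat h(x_i)-u_y(x_i)|>\theta_j(x_i)$, make a correction of size $\theta_j(x_i)$ at the first such point. When the stage ends, *mark* those $i\in Z_j$ with $|u_y(x_i)|>2\theta_j(x_i)$. Let $B_j$ be the number of marked indices, and let
$$A_j=\sum_{i\text{ real and marked}}k_j(x_i).$$

Suppose a real point $x$ has $|\hat h(x)|>4^{m(x)}F(x)$. At the stage with $k_j(x)=m(x)$ we then have $3\theta_j(x)<|\hat h(x)|$. Since $|\hat h|\le2^{-j_0}$, the first stage $j$ with this inequality is later than $j_0$. At that stage the point is marked, and $|\hat h(x)|\le3\theta_{j-1}(x)\le9\theta_j(x)$. Thus the maximum to be estimated is at most
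$$81\sum_j4^{-j}A_j.\tag{4.1}$$

Fix $j$, and condition on $N$, the $x_i$ and $Z_{j_0},\dots,Z_j$. The indices $i\in Z_j$ are then real independently, with probabilities $2^{-\alpha k_j(x_i)}$. The marks of stage $j$ are determined by the *record* $(n_{j'i\epsilon})$, which counts the corrections of sign $\epsilon$ made at $i\in Z_{j'}$ in stage $j'\le j$. For every fixed record, the conditional mean of $2^{\alpha A_j-B_j}$ is at most $1$.

Give a record the weight $\prod\pi_{j'i}^{\,n_{j'i\epsilon}}$, where $\pi_{ji}=K^{-2}16^{-k_j(x_i)}$. The total weight of all records is
$$\prod_{j'\le j,\ i\in Z_{j'}}(1-\pi_{j'i})^{-2}\le\exp\Big(4\sum_{j'\le j,\ i\in Z_{j'}}\pi_{j'i}\Big).$$
Summing over records and using Jensen's inequality, we obtain for the actual record
$$(\log2)\,\mathbb E(\alpha A_j-B_j)\le\sum_{j'\le j}\mathbb Ec_{j'},\qquad c_j:=\sum_{i,\epsilon}n_{ji\epsilon}\log\frac1{\pi_{ji}}+4\sum_{i\in Z_j}\pi_{ji}.\tag{4.2}$$

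Now $4^{-j}\log(1/\pi_{ji})\le C\theta_j(x_i)^2\log(eK)$ and $4^{-j}=4^{k_j}F^2$. By Lemma 1,
$$\sum_j4^{-j}\mathbb Ec_j\le CM^2\log(eK)+4nP\Big[\frac{F^2}{K^2}\sum_{k\ge m}4^k2^{\alpha k}16^{-k}\Big]\le CM^2\log(eK)+C\Theta .$$

It remains to estimate $B_j$. Since $k_j\ge4/\alpha$ at active points, at most $\alpha A_j/4$ marked indices are real. A marked ghost satisfies $|\hat h|>\theta_j\ge2^{k_j}F$. The ghosts are independent of $\hat h$, so their contribution to $\sum_j4^{-j}\mathbb EB_j$ is at most
$$n\max_hP\Big[F^2\sum_{k\ge m}4^k2^{\alpha k}1\{2^kF<|h|\}\Big]\le C\Theta .$$
Multiply (4.2) by $4^{-j}$, sum over $j$, and use (4.1). □

*Proof of Theorem 1.* Write $g=g_\alpha(\mathcal F,Q,\sigma)$, and choose $F$ as in its definition with $QF^2\le4g^2\sigma^2$. Increase $F$ to the least integer power of $2$ that is at least $F\vee\sigma$. With $K=5g$ we then have
$$QF^2\le K^2\sigma^2,\qquad Q(h^2|h/F|^{2\alpha})\le\sigma^2\quad(h\in\mathcal H).$$
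By monotone convergence we may now take $\mathcal H$ finite. Put
$$L=\log(eK),\qquad\lambda=\frac{n\sigma^2}{M^2L},\qquad k_*=\frac{\log_2(16+\lambda)}\alpha,\qquad m=\Big\lceil k_*+\frac2\alpha\log_2\frac1w\Big\rceil .$$

For $R>0$ let $\chi_R(t)=2\int_0^{|t|}\min\{s,(2R-s)_+\}\,ds$. This function is regular, increases with $R$, equals $t^2$ for $|t|\le R$, and is at most $2R^2$. Define
$$\phi_0=\tfrac12\chi_F,\qquad\phi_k=\tfrac12(\chi_{2^kF}-\chi_{2^{k-1}F})\quad(k\ge1),\qquad w_k=w\,1\{k\le2m\}.$$
The $\phi_k$ are regular, and
$$0\le wh^2-2\sum_{k\ge0}w_k\phi_k(h)\le h^21\{|h|>4^mF\}.$$
Since $2^{-\alpha m}\le w^2/(16+\lambda)$, Lemma 4 applies with $\Theta\le2M^2L$. So the remainder in the last display contributes at most $CM^2L/\alpha$ to $n\,\mathbb E\sup_f|(P_n-P)(wf)|$.

For the $k$-th layer we have
$$\phi_k(h)\le4^kF^2,\qquad Q\phi_k(h)\le4^{1-\alpha k}\sigma^2,\qquad w_k\le\bar w_k:=1\wedge2^{-\alpha(k-2k_*-2)/4}.$$
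Apply Corollary 1 with $H=2^kF$, and with $2^{1-\alpha k}\sigma$ and $4^kK$ in place of $\sigma$ and $K$. The layers together contribute at most
$$C\sum_{k\ge0}\Big(2^{-\alpha k}M\sigma\sqrt{n(1+k)L}+\bar w_k(1+k)M^2L\Big)\le C\big(\alpha^{-3/2}M\sigma\sqrt{nL}+k_*^2M^2L\big).$$
Finally, $k_*^2\le C\alpha^{-2}(1+\sqrt\lambda)$, $M^2L\sqrt\lambda=M\sigma\sqrt{nL}$ and $L\le C\ell$. □

## 5. Ratio limit theorems

Fix $\alpha\in(0,1]$ and a nonincreasing sequence $r_n\in(0,1]$. Set
$$\ell(r)=\log\big(e\,g_\alpha(\mathcal F(r),P,r)\big),\qquad\ell_n=\sup_{r_n\le r\le1}\ell(r),\qquad b_n^2=\ell_n+\log\log n .$$
The following are the counterparts of Theorems 8–10 of [8].

**Theorem 3.** *Let $\mathcal F=\{h^2:h\in\mathcal H\}$ take values in $[0,1]$, with $M(\mathcal H)<\infty$.*

*(a) If $nr_n^2/\ell_n\to\infty$, then $\sup_{Pf>r_n^2}|P_nf/Pf-1|\to0$ in $L_1$.*

*(b) If $b_n^2=O(nr_n^2)$ and $b_{2n}=O(b_n)$, then*
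$$\limsup_{n\to\infty}\ \sup_{Pf>r_n^2}\frac{\sqrt n\,|P_nf-Pf|}{b_n\sqrt{Pf}}<\infty\quad a.s.$$

*(c) Let $\omega$ be nondecreasing on $(0,1]$, with $\omega(r)/r$ nonincreasing and $\omega(r)^2\ge r^2(\ell(r)+\log\log r^{-1})$. If $\omega(r_n)=O(\sqrt n\,r_n^2)$, then*
$$\sup_{Pf>r_n^2}\frac{\sqrt n\,|P_nf-Pf|}{\omega(\sqrt{Pf})}$$
*is stochastically bounded.*

**Remark.** By (2.1), $\ell(r)\le\log(e/r)$. Hence (a) applies, for every $P$, once $nr_n^2/\log n\to\infty$. If the $L_p(P)$ and $L_2(P)$ norms are equivalent on $\mathcal H$ for some $p>2$, then $\ell$ is bounded for a suitable $\alpha$. In that case $nr_n^2\to\infty$ suffices in (a), and $b_n$ is of order $\sqrt{\log\log n}$. These are the orders for the classical empirical distribution function, and they hold however large Alexander's capacity is.

*Proof.* Let $Z_n(r)=n\|P_n-P\|_{\mathcal F(r)}$, where $r=2^{-j}\in[r_n,1]$. Every $f$ with $Pf>r_n^2$ satisfies $r/2<\sqrt{Pf}\le r$ for one such $r$. In this proof constants may depend on $M$ and $\alpha$.

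For (a), Theorem 1 bounds the mean of the supremum by
$$\sum_r\frac{4\,\mathbb EZ_n(r)}{nr^2}\le C\Big(\sqrt{\frac{\ell_n}{nr_n^2}}+\frac{\ell_n}{nr_n^2}\Big).$$

For functions bounded by $U$ with variances at most $v$, Talagrand's inequality [21] gives, with probability at least $1-e^{-t}$,
$$n\|P_n-P\|\le C\big(n\,\mathbb E\|P_n-P\|+\sqrt{nvt}+Ut\big).\tag{5.1}$$
Together with Theorem 1 this yields, with the same probability,
$$Z_n(r)\le C\big(r\sqrt{n(\ell(r)+t)}+\ell(r)+t\big).\tag{5.2}$$

For (c), use (5.2) with $t+2\log(j+1)$ in place of $t$. With probability at least $1-2e^{-t}$, all the radii satisfy $Z_n(r)\le C_t(\sqrt n\,\omega(r)+\omega(r)^2/r^2)$. The assertion follows because $\omega(r)/r^2\le\omega(r_n)/r_n^2=O(\sqrt n)$ and $\omega(r)\le2\omega(r/2)$.

For (b), let $N=2^k$ and $t=3\log k$. The maximal inequality of [14] states that
$$\mathbb P\{\max_{n\le N}Z_n(r)>30u\}\le9\,\mathbb P\{Z_N(r)>u\}.$$
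There are $O(k)$ dyadic radii in $[r_N,1]$. By (5.2) and the Borel–Cantelli lemma, almost surely
$$\max_{n\le N}Z_n(r)=O\big(r\sqrt N\,b_N+b_N^2\big)=O\big(r\sqrt N\,b_N\big),$$
uniformly in these radii. For $N/2<n\le N$ we have $b_N\le b_{2n}=O(b_n)$. □

Under norm equivalence there is also a simple nonasymptotic statement.

**Theorem 4.** *Let $2<p\le4$ and $L\ge1$. Suppose that $M=M(\mathcal H)<\infty$, and that $|h|\le B$ and $\|h\|_{L_p(P)}\le L\|h\|_{L_2(P)}$ for all $h\in\mathcal H$. If $0<\varepsilon\le1$, $t>0$ and*
$$nr^2\ge C_p\,\varepsilon^{-2}\big(M^2\log(eL)+B^2t\big),$$
*then, with probability at least $1-e^{-t}$,*
$$|P_nh^2-Ph^2|\le\varepsilon\,(Ph^2\vee r^2)\quad\text{for all }h\in\mathcal H.$$

*Proof.* Multiply each $h$ by $r/(r\vee\|h\|_{L_2(P)})$. This does not increase $M$ or $B$, and the new functions have $L_2$ norm at most $r$ and $L_p$ norm at most $Lr$. Apply Theorem 1 with $\sigma=r$ and $\alpha=p/2-1$, using (2.1). Then apply (5.1) with $U=B^2$ and $v=B^2r^2$. □

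For example, let $X\in\{-1,1\}^N$ have fair, 4-wise independent coordinates. Let $\mathcal H$ consist of the linear forms given by unit vectors with at most $k$ nonzero entries. Then $B\le\sqrt k$, $M^2\le Ck\log(eN)$, and we may take $p=4$, $L=3^{1/4}$, $r=1$. So $C\varepsilon^{-2}k\log(eN)$ independent copies of $X$ are, with high probability, the rows of a restricted isometry with constant $\varepsilon$, after normalization. For an arbitrary orthonormal system bounded by $1$ we have $L\le k^{1/4}$, which costs a factor $\log(ek)$; compare [10, 5].

## 6. The role of the assumptions

**The leading term has the right order.** Let $P$ be uniform on $\{1,\dots,d\}\times\{1,\dots,m\}$, $m\ge2$. Let $\mathcal H=\mathcal F$ consist of the indicators of the graphs of all maps from the first factor to the second. Then $\sigma^2=1/m$ and $g_\alpha\le\sqrt m$, and $M\le\sqrt d$ by Cauchy–Schwarz. Maximize in each of the $d$ rows separately. The central limit theorem gives, for large $n$,
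$$\mathbb E\|P_n-P\|_{\mathcal F}\ge c\,\sigma\sqrt{d\log m/n}.$$

**Shannon capacity does not suffice in Theorem 1.** Let $n\ge3$, $S=\{0,\dots,n\}$ and $P\{i\}=1/(n\log n)$ for $i\ge1$. Let $\mathcal H=\mathcal F$ consist of the indicators of these $n$ points, and take $\sigma^2=1/n$. Then $M\le1$, and the choice $F^2=1/n$ shows that $\mathcal E\le3\sigma^2$. With $1+\mathcal E/\sigma^2$ in place of $\ell$, the bound would be $O(1/n)$.

However, for fixed $k$, the number of points $i\ge1$ observed at least $k$ times has mean tending to infinity. Its variance is at most its mean, by negative correlation. So $n\,\mathbb E\|P_n-P\|_{\mathcal F}\to\infty$.

**The VC dimension cannot replace $M^2$ in Theorem 1.** Take a forest with levels $j=1,\dots,J$, where level $j$ has $N_j=2^{4^j}$ vertices and each vertex of level $j-1$ has $N_j^{3/4}$ children. Let $\mathcal F$ consist of the indicators of the paths from level $1$ to level $J$. No two vertices are shattered, so the VC dimension is one.

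For large $n$, give each vertex of level $j$ the mass $N_j^{-3/4}/n$, and put the remaining mass at an extra point. Take $\sigma^2=1/n$. Let $F^2=N_j^{-1/2}$ on level $j$, and let $F$ be arbitrarily small at the extra point. Since $\sum_jN_j^{-1/4}<1$, this choice shows that $g_\alpha=1$ for all $\alpha\le1$.

As $n\to\infty$ the counts at the vertices become independent Poisson variables. The children of each vertex have total mean count $1$. Moving to an occupied child whenever there is one, we find
$$\liminf_{n\to\infty} n\,\mathbb E\|P_n-P\|_{\mathcal F}\ge(1-e^{-1})J-1,$$
and $J$ is arbitrary.

## 7. Sample covariance operators and an oracle inequality

Let $X$ be a random vector in a separable Banach space, with $0<\mathbb E\|X\|^2<\infty$, and let $X_1,\dots,X_n$ be independent copies. With $\theta$ ranging over the dual unit ball, put
$$\|\Sigma_n-\Sigma\|=\sup_\theta\Big|\frac1n\sum_{i\le n}\langle X_i,\theta\rangle^2-\mathbb E\langle X,\theta\rangle^2\Big|,$$
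$$s_p=\sup_\theta\big(\mathbb E|\langle X,\theta\rangle|^p\big)^{1/p},\qquad R^2=\mathbb E\max_{i\le n}\|X_i\|^2 .$$

**Theorem 5.** *Suppose that the space is 2-smooth with constant $D$.*

*(a) Let $2<p\le4$ and $\ell=\log\big(e\min\{s_p/s_2,\ \mathbb E\|X\|^2/s_2^2\}\big)$. Then*
$$\mathbb E\|\Sigma_n-\Sigma\|\le C_p\Big(DRs_2\sqrt{\frac\ell n}+\frac{D^2R^2\ell}n\Big).$$

*(b) If $\mathbb E\|X\|^4<\infty$, then*
$$\mathbb E\|\Sigma_n-\Sigma\|\le C\Big(\frac{D\,s_4\,(\mathbb E\|X\|^4)^{1/4}}{\sqrt n}+\frac{D^2R^2}n\Big).$$

*Proof.* We may restrict $\theta$ to a countable weak* dense set. Let $T^2=2R^2$, so that $\mathbb P\{\max_i\|X_i\|\le T\}\ge1/2$. Restricting the expectation that defines $R^2$ to the event that exactly one norm exceeds $T$, we get
$$n\,\mathbb E\|X\|^21\{\|X\|>T\}\le2R^2 .$$
Thus replacing $X$ by $X1\{\|X\|\le T\}$ costs at most $4R^2/n$, and it increases no moment.

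For (a), apply Theorem 1 to the linear forms on the ball of radius $T$, with $w=1$, $\sigma=s_2$ and $\alpha=p/2-1$. Here $M\le\sqrt2DT$, and (2.1) bounds the capacity.

For (b), take
$$h_\theta(x)=T\langle x,\theta\rangle/\|x\|,\qquad h_\theta(0)=0,\qquad w(x)=\|x\|^2/T^2.$$
Then $wh_\theta^2=\langle\cdot,\theta\rangle^2$, and again $M\le\sqrt2DT$. Put $b=(\mathbb E\|X\|^4)^{1/4}$ and $\sigma=s_4b/T$. Cauchy–Schwarz gives $Qh_\theta^2\le\sigma^2$. Also $Qh_\theta^4\le s_4^4$ and $Q(S)\le b^4/T^4$.

The constant $F=s_4^2/\sigma$ therefore satisfies $Q(h_\theta^4F^{-2})\le\sigma^2$ and $QF^2\le\sigma^2$. Hence $g_1=1$, and Theorem 1 gives the result. □

**Remarks.** 1. Let $X$ be isotropic in $\mathbb R^d$, with $\|X\|\le K\sqrt d$ and $s_p\le L$ for some $p>2$. For $n\ge K^2d\log(eL)$, part (a) gives
$$\mathbb E\|\Sigma_n-I\|\le C_pK\sqrt{\frac{d\log(eL)}n}.$$
The uniform distribution on a sphere shows that the order $\sqrt{d/n}$ is best possible. Since $L=K\sqrt d$ is always allowed, this one inequality passes from the logarithm-free rate to the rate of [16].

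2. In a Hilbert space, suppose that the $L_4$ norm of each marginal is at most $L$ times its $L_2$ norm. Then $\mathbb E\|X\|^4\le L^4(\operatorname{tr}\Sigma)^2$, and (b) becomes
$$\mathbb E\|\Sigma_n-\Sigma\|\le C\Big(L^2\sqrt{\frac{\|\Sigma\|\operatorname{tr}\Sigma}n}+\frac{\mathbb E\max_i\|X_i\|^2}n\Big).$$
The bounds of this form in [23, 1] assume more than four moments.

We end with the least squares problem that motivated the ratio bounds in [8]. Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ with $|Y|\le B$. Let $\mathcal U$ be a class of predictors with $M(\mathcal U)<\infty$, not necessarily convex. Put $\mathcal R(u)=\mathbb E(Y-u(X))^2$, and let $\hat u$ minimize the empirical squared error over $\mathcal U$.

**Corollary 2.** *In this setting, suppose that $\|Y-u(X)\|_{L_p}\le L\|Y-u(X)\|_{L_2}$ for all $u\in\mathcal U$, where $2<p\le4$ and $L\ge1$. Then, for $0<\varepsilon\le1/2$ and $t>0$, with probability at least $1-e^{-t}$,*
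$$\mathcal R(\hat u)\le\frac{1+\varepsilon}{1-\varepsilon}\inf_{u\in\mathcal U}\mathcal R(u)+C_p\frac{(M(\mathcal U)+B)^2(\log(eL)+t)}{\varepsilon n}.$$

*Proof.* The residuals $(x,y)\mapsto y-u(x)$ form a class with $M\le M(\mathcal U)+B$. Apply Theorem 4 to it with the smallest admissible $r$. On the resulting event, for every $u\in\mathcal U$,
$$(1-\varepsilon)\mathcal R(\hat u)-\varepsilon r^2\le(1+\varepsilon)\mathcal R(u)+\varepsilon r^2 .$$
Rearranging gives the bound. □
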